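# Kernel Forecasts for Arbitrary Stationary Processes with Martingale Difference Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Nadaraya–Watson estimator at the current value of the regressor, which is where a forecast uses it. The data are strictly stationary and the regression errors are martingale differences. No mixing, ergodicity or conditional density is assumed. For continuous kernels with suitable decay, including gamma kernels for positive data, the forecast is consistent in probability for every integrable response, under the bandwidth conditions of the *iid* theory. For Lipschitz kernels and finite variance, it attains in probability the *iid* minimax rate over Hölder classes of order at most one. If moreover the conditional variance is a positive function of the regressor, the error about the conditional bias obeys a mixed normal approximation. For each small bandwidth $h$, this holds for all sample sizes $n\gg h^{-d}$ outside a bounded number of dyadic intervals, and the bound depends neither on $h$ nor on the dependence in the data. Examples with ergodic Markov chains show that the exceptional intervals cannot be removed. They also show that moving window and nearest neighbor forecasts can be inconsistent when the regression function is zero.

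**Key words and phrases:** gamma kernel; martingale difference; nearest neighbor; normality; prediction; stationary process; universal consistency.

**AMS subject classifications:** Primary 62G08, 62M20; secondary 60F05, 60G10.

## 1 Introduction

With independent observations, local averaging estimates a regression function $m$ under a moment condition alone (Stone [23], Devroye and Wagner [7], Spiegelman and Sacks [22]). For time series one normally adds a quantitative form of weak dependence; see Bosq [4], Zhao and Wu [25] and, for recent work, Bertin *et al.* [2].

Chaubey, Laïb and Sen [5] sought to work with ergodicity instead. For martingale difference errors they proved consistency and asymptotic normality of a gamma kernel estimator, and they proposed it as a predictor for Markov processes. Laïb and Louani [16] developed a parallel theory for functional data. The theorems of [5] require each regressor to have a continuous conditional density given the past. This excludes two of the processes that motivate them, the Bernoulli autoregression of Andrews [1] and the orbits of chaotic maps.

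Some extra condition is needed to recover the whole function. Kernel density estimates can be inconsistent for ergodic samples (Györfi and Lugosi [8]), and no regression estimator is consistent for all ergodic processes (Nobel [18]). Partitioning forecasts can also fail to converge almost surely (Györfi *et al.* [10]). Positive results for general processes therefore use other procedures: recurrence times [17], data-dependent bandwidths for continuous $m$ [6, 15], mixtures of experts [9], or rules designed for online learning [3, 12, 20].

The work closest to ours is that of Kulkarni and Posner [14]. They bound the time-averaged risk of nearest neighbor rules for arbitrary regressors and smooth $m$. Their responses are conditionally independent given all the regressors, which rules out autoregression. We know of no limit distribution for a kernel forecast that assumes nothing about the regressors beyond stationarity.

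We show that the ordinary estimator needs no such assumption when it is evaluated at the current state $X_{n+1}$. For every stationary process with martingale difference errors, the following hold.

1. With a continuous kernel, the forecast is consistent in probability whenever $\mathbb E|Y|<\infty$, $h_n\to0$ and $nh_n^d\to\infty$. The function $m$ need only be measurable.
2. With a Lipschitz kernel, finite variance, and a conditional variance that is a positive function of the regressor, a mixed normal approximation holds at all but boundedly many dyadic scales of $n\gg h^{-d}$, for each small $h$. For almost every $\gamma\in(0,1/d)$, it therefore holds with $h_n=n^{-\gamma}$ along a set of $n$ of logarithmic density one.
3. With a Lipschitz kernel, finite variance and $m$ Hölder of order $\beta\le1$, the usual bandwidth gives the rate $n^{-\beta/(2\beta+d)}$ in probability.

The exceptions in the second result do occur. In the first, continuity of the kernel cannot be dropped, and the nearest neighbor rule of Stone's theorem fails as well. All these results concern the current state. They make no assertion at a fixed point, or uniformly in $x$.

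The proofs average over the time at which the forecast is made, as Han *et al.* [11] do for Markov chains without a spectral gap. A process that visits a small cell often is, at most of those visits, preceded there by many observations. This gives a weak type inequality that replaces Stone's lemma. For normality we add a convexity argument, akin to the fluctuation bounds for ergodic averages in [13].

Section 2 defines the forecast and lists the assumptions. Section 3 states the main results and Section 4 gives the counterexamples. The proofs are in the Appendix.

## 2 The kernel forecast

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $D\times\mathbb R$, where $D=\mathbb R^d$ or $D=(0,\infty)^d$. Let $K_h(x,y)\ge0$ be jointly measurable in $(h,x,y)$. Write $X=X_{n+1}$ and $K_i=K_h(X,X_i)$, and put

$$
N=\sum_{i=1}^nK_i,\qquad V=\sum_{i=1}^nK_i^2,\qquad 
\hat m=\frac1N\sum_{i=1}^nK_iY_i,\qquad \bar m=\frac1N\sum_{i=1}^nK_i\,m(X_i),
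\tag{2.1}
$$

with $0/0=0$. Thus $\hat m$ is the forecast of $Y_{n+1}$, and $\bar m-m(X)$ is its conditional bias.

### 2.1 Notations and Assumptions

Let $\mu$ be the law of $X_0$, and write $\mu(f)=\int f\,d\mu$. Let $\mathcal F_i$ be generated by $(X_j,Y_j)_{j\le i}$, and let $\mathcal G_i$ be generated by $\mathcal F_i$ and $X_{i+1}$.

**(H0)** $h=h_n\to0$ and $nh_n^d\to\infty$.

**(H1)** $\mathbb E|Y_0|<\infty$ and $\mathbb E(Y_i\mid\mathcal G_{i-1})=m(X_i)$ a.s.

**(H2)** $\mathbb EY_0^2<\infty$ and $\operatorname{Var}(Y_i\mid\mathcal G_{i-1})=\sigma^2(X_i)>0$ a.s.

**(H3)** For each compact cube $J\subset D$ there are constants $c\in(0,1]$ and $C$, and a nondecreasing function $\omega$ with $\omega(0+)=0$, such that

$$
c\,\mathbf 1\{|x-y|\le ch\}\le K_h(x,y)\le C\Big(1+\frac{|x-y|}h\Big)^{-d-2},
$$
$$
|K_h(x,y)-K_h(x',y)|\le\omega\Big(\frac{|x-x'|}h\Big)\Big(1+\frac{|x-y|}h\Big)^{-d-2}
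$$

for all small $h$, all $y\in D$ and all $x,x'\in J$ with $|x-x'|\le h$.

**(H4)** Condition (H3) holds with $\omega(u)=Cu$.

### 2.2 Comments on the assumptions

Apart from the positivity of $\sigma$, conditions (H1) and (H2) are condition (A4) of [5]. None of the other conditions that [5] places on the process is kept. The functions $m$ and $\sigma$ may be discontinuous, $\mu$ may be singular, and $X_i$ may depend on the earlier errors in any way.

A kernel $K((x-y)/h)$, with $K\ge0$ compactly supported and $K(0)>0$, satisfies (H3) if $K$ is continuous and (H4) if $K$ is Lipschitz.

**Example 2.1 Markov processes.** Let $(X_i)$ be a stationary Markov chain and let $Y_i=\phi(X_{i+1})$ be integrable. Then (H1) holds. So does (H2) when $Y_i$ is square integrable with positive conditional variance. This covers the process of Andrews. A stationary orbit $X_{i+1}=S(X_i)$ of a measurable map is also such a chain, and satisfies (H1). It satisfies (H2) if a square integrable response is observed with independent noise of finite positive variance.

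**Example 2.2 Gamma kernels.** On $(0,\infty)$, take bandwidth $h$ and a perturbation $\epsilon=\epsilon(h)=O(h)$. The estimator of [5] is then (2.1) with

$$
K_h(x,y)=e^{1-w}\exp\{-(h^{-2}-1)(w-1-\log w)\},\qquad w=\frac{y}{x+\epsilon}.
$$

Put $t=|w-1|/h$. Since $w-1-\log w\ge\frac14\min\{(w-1)^2,|w-1|\}$, we have $K_h\le Ce^{-ct}$. Also $K_h$ is bounded below when $t$ is bounded, and $h|\partial_xK_h|\le C(1+t)K_h$ for $x\in J$. Hence (H4) holds. It also holds for products of such kernels on $(0,\infty)^d$.

## 3 Main Results

### 3.1 Universal consistency

**Theorem 3.1** *Assume (H1).*

*(i) Under (H0) and (H3), $\hat m-m(X)\to0$ in probability. The convergence is uniform over all stationary processes that satisfy (H1) and have a given law of $(X_0,Y_0)$.*

*In (ii) and (iii), let $D=\mathbb R^d$ and $K_h(x,y)=K((x-y)/h)$, where $K$ is continuous and compactly supported with $K(0)>0$.*

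*(ii) Suppose that (H0) holds and $\mathbb E|Y_0|^p<\infty$ for some $p>1$. If the denominator $N$ is replaced by $\max(N,1)$, as in [22], then $\mathbb E|\hat m-m(X)|^p\to0$.*

*(iii) Let $h_n=n^{-\gamma}$ with $0<\gamma<1/d$. Almost surely, for every $\varepsilon>0$, the set of $n$ with $|\hat m-m(X_{n+1})|>\varepsilon$ has density zero.*

### 3.2 Asymptotic normality

Let $\kappa(x)=\int K_h(x,y)\,\mu(dy)$ and define

$$
s=\frac{\sigma(X)\sqrt V}{N},\qquad T=\frac{\hat m-\bar m}{s},\qquad U=\sqrt{n\kappa(X)}\;s .
\tag{3.1}
$$

Here $s$ is the usual standard error, and $\sqrt{n\kappa(X)}$ is the rate for independent data with marginal law $\mu$. The error normalized by that rate is $UT$. We shall see that $U$ and $T$ are tight. The variable $U$ can be close to zero, because a process that lingers near its current state supplies more relevant observations than an independent sample does.

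Let $\zeta$ be standard normal and independent of the data. Let $\Delta(n,h)$ be the Prokhorov distance between the laws of $(UT,U)$ and $(U\zeta,U)$.

**Theorem 3.2** *Assume (H1), (H2) and (H4). For every $\varepsilon>0$ there is a number $Q$, depending only on $\varepsilon$, the kernel and the law of $(X_0,Y_0)$, with the following property. For each $h\le1/Q$, the set*

$$
\{n\ge Qh^{-d}:\ \Delta(n,h)>\varepsilon\}
$$

*is covered by at most $Q$ intervals of the form $[2^l,2^{l+1})$.*

The dependence in the data decides where the exceptional intervals lie, but the bound on their number does not involve it. Our proof gives no explicit value for $Q$.

**Corollary 3.1** *Assume (H1), (H2) and (H4).*

*(i) For Lebesgue almost every $\gamma\in(0,1/d)$ and every $\varepsilon>0$,*

$$
\sum_{n\le x}\frac1n\,\mathbf 1\{\Delta(n,n^{-\gamma})>\varepsilon\}=o\big((\log\log x)^2\big).
$$

*In particular, $\Delta(n,n^{-\gamma})\to0$ along a set of $n$ of logarithmic density one.*

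*(ii) Let $h_n\to0$, $L_n\to\infty$ and $2^{-L_n}nh_n^d\to\infty$. Draw $\ell$ uniformly from $\{1,\dots,L_n\}$, independently of the data, and use only the latest $n'=\lfloor2^{-\ell}n\rfloor$ observations. Then $\mathbb E\Delta(n',h_n)\to0$ along all $n$, uniformly over the processes with a given law of $(X_0,Y_0)$.*

Conditional densities remove the exceptions. For this they need not be continuous, and the process need not be ergodic.

**Theorem 3.3** *Assume (H0)–(H2) and (H4). Suppose that the conditional law of $X_0$ given $\mathcal F_{-1}$ is a.s. absolutely continuous with respect to $\mu$, as is the case when it has a Lebesgue density. Then $\Delta(n,h_n)\to0$ and $T\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

For inference, let $\hat s$ be $s$ with $\sigma^2(X)$ replaced by $N^{-1}\sum K_i(Y_i-\hat m)^2$. Let $z_\alpha$ be the upper $\alpha/2$ quantile of $\mathcal N(0,1)$.

**Corollary 3.2** *Assume (H0)–(H2) and (H4), and let $n\to\infty$ through a set along which $\Delta(n,h_n)\to0$.*

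*(i) If $U$ is bounded away from zero in probability, then $(\hat m-\bar m)/\hat s\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*(ii) If $m$ is Hölder of order $\beta\le1$ and $nh_n^{d+2\beta}\to0$, then for every $\delta>0$, with no condition on $U$,*

$$
\liminf\mathbb P\Big(|\hat m-m(X)|\le z_\alpha\hat s+\delta(nh_n^d)^{-1/2}\Big)\ge1-\alpha .
$$

### 3.3 Rate of convergence

The next bound has no exceptional sample sizes.

**Proposition 3.1** *Assume (H1) and (H4). Suppose that $\mathbb E(Y_0-m(X_0))^2\le\bar\sigma^2$ and $|m(x)-m(y)|\le\Lambda|x-y|^\beta$, where $0<\beta\le1$. For each compact cube $J\subset D$ there is a constant $C$, depending only on $J$ and the kernel, such that for all $n$, all $h\le1/C$ and all $u\ge1$,*

$$
\mathbb P\Big(X\in J,\ |\hat m-m(X)|>u\big(\bar\sigma(nh^d)^{-1/2}+\Lambda h^\beta\big)\Big)\le\frac Cu+\frac C{nh^d}.
$$

**Remark 3.1** The choice $h=n^{-1/(2\beta+d)}$ gives the rate $n^{-\beta/(2\beta+d)}$, which is the minimax rate for independent data [24]. Rates for stationary data can also be obtained by averaging online algorithms such as those of [20] over windows. The proposition concerns the plain kernel forecast.

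## 4 Counterexamples

Call $K$ *monotone* if $K(u)=K_0(|u|)$, where $K_0\ge0$ is nonincreasing, has bounded support, and satisfies $K_0(0+)=K_0(0)>0$. The moving window $\mathbf 1\{|u|\le1\}$ is an example.

**Theorem 4.1** *Let $d=1$, let $h_n$ satisfy (H0), and let $1\le k_n=o(n)$. In each case below there is a stationary ergodic Markov chain $(X_i)$ in $(0,4)$ for which $Y_i=\operatorname{sign}(X_{i+1}-2)$ satisfies (H1) and (H2) with $m\equiv0$ and $\sigma\equiv1$, and for which the stated conclusion holds for infinitely many $n$.*

*(a) Given a discontinuous monotone kernel $K$, the forecast with bandwidth $h_n$ satisfies $\mathbb P(|\hat m|\ge c_K)\ge0.4$, where $c_K>0$.*

*(b) The average of the responses at the $k_n$ nearest neighbors of $X_{n+1}$ equals $1$ with probability at least $0.4$.*

*(c) Given a Lipschitz monotone kernel $K$, we have $\Delta(n,h)\ge\varepsilon_0$ for all $h\in[1/n,h_n]$, where $\varepsilon_0>0$ does not depend on $n$.*

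**Remark 4.1** The chain in (a) can be placed on a coordinate axis of $\mathbb R^d$. Hence, under (H0), a monotone kernel gives consistent forecasts for all stationary processes satisfying (H1) if and only if it is continuous. No such distinction arises for independent data. Part (c) shows that the exceptions in Theorem 3.2 cannot be avoided by a choice of bandwidth sequence.

## 5 Appendix: Proofs

For a time $t$ and $x\in D$, let $N_t(x)$ and $V_t(x)$ be the sums of $K_h(x,X_i)$ and $K_h(x,X_i)^2$ over the *window* $t-n\le i<t$.

Let $\tau$ be uniform on an integer interval $I$ of length at least $n$, and independent of the data. By stationarity we may compute the quantities in (2.1) and (3.1) at $X=X_\tau$, from the window of $\tau$. Sums without limits run over that window. Unless stated otherwise $I=[0,n)$, so that all windows lie in $[-n,n)$.

Fix a compact cube $J\subset D$. We work on the event $\{X_\tau\in J\}$, whose probability can be made close to one, and constants may depend on $J$. Partition $J$ into congruent cubes $A$, called *cells*, of diameter between $ch/2$ and $ch$. Let $A_\tau$ be the cell containing $X_\tau$. Put

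$$
g_A(y)=\big(1+\operatorname{dist}(y,A)/h\big)^{-d-2},\qquad w_A=\mu(g_A)+h^d .
$$

Then $g_A=1$ on $A$, $K_h(x,\cdot)\le Cg_A$ for $x\in A$, and

$$
\sum_A\big(1+\operatorname{dist}(y,A)/h\big)\,g_A(y)\le C,\qquad\sum_Aw_A\le C.
\tag{5.1}
$$

**Lemma 5.1** *Let $Z_A\ge0$ be arbitrary functions of the data, not depending on $\tau$. For $u>0$,*

$$
\mathbb P\big(X_\tau\in J,\ Z_{A_\tau}>u(1+V)\ \big|\ \text{data}\big)\le\frac C{un}\sum_AZ_A .
$$

*The same bound holds with $N$ in place of $V$.*

**Proof of Lemma 5.1.** Split $I$ into at most $2|I|/n$ intervals of length at most $n$. Suppose that $t$ is the $j$th visit to $A$ within one of them. The $j-1$ earlier visits lie in the window of $t$, so $1+V_t(X_t)\ge c^2j$ and $1+N_t(X_t)\ge c^2j$. The inequality in question can therefore hold for at most $Z_A/(c^2u)$ visits to $A$ in that interval. Sum over cells and intervals, and divide by $|I|$. □

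Suppose that $nh^d\to\infty$. Taking $Z_A=nw_A$ gives

$$
nw_{A_\tau}=O_{\mathbb P}(V),\qquad V\to\infty\ \text{ in probability}.
\tag{5.2}
$$

Taking $Z_A=\sum_{-n\le i<n}(1+\operatorname{dist}(X_i,A)/h)\,g_A(X_i)$ gives, for $0<\beta\le1$,

$$
\sum g_{A_\tau}(X_i)=O_{\mathbb P}(V),\qquad\sum K_i|X_i-X_\tau|^\beta=O_{\mathbb P}(h^\beta N).
\tag{5.3}
$$

In particular $N=O_{\mathbb P}(V)$, while $V\le CN$ always. Next, $\kappa\ge c\mu(A)$ on $A$, and the cells with $w_A>u\mu(A)$ have total $\mu$-measure at most $C/u$. Hence

$$
\kappa(X_\tau)\le Cw_{A_\tau},\qquad w_{A_\tau}=O_{\mathbb P}(\kappa(X_\tau)).
\tag{5.4}
$$

These bounds are uniform over all stationary processes.

**Lemma 5.2** *Assume (H4). Let $(\xi_i)$ be square integrable, jointly stationary with the data and adapted to $(\mathcal G_i)$, with $\mathbb E(\xi_i\mid\mathcal G_{i-1})=0$. Put $M_t(x)=\sum_{i=t-n}^{t-1}K_h(x,X_i)\xi_i$. For each cell $A$ there is a variable $Z_A$ with*

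$$
\mathbb EZ_A\le Cn\,\mathbb E[g_A(X_0)^2\xi_0^2]
$$

*such that, for $0\le t<n$ and $x,x'\in A$,*

$$
M_t(x)^2\le Z_A,\qquad|M_t(x)-M_t(x')|^2\le(|x-x'|/h)^{2/(d+1)}Z_A .
$$

**Proof of Lemma 5.2.** Rescale $A$ to the unit cube. By (H4), the function $K_h(\cdot,X_i)$ then has norm at most $Cg_A(X_i)$ in the Sobolev space $W^{1,d+1}$. This is a subspace of an $L^p$ space with $p=d+1\ge2$. In such spaces martingale differences satisfy $\mathbb E\|\sum D_i\|^2\le C_p\sum\mathbb E\|D_i\|^2$ (Pisier [19]).

Apply this and Doob's inequality to the partial sums that start at $-n$. Each $M_t$ is a difference of two of them. Morrey's inequality bounds the supremum and the Hölder seminorm of order $1/(d+1)$ by the Sobolev norm. □

**Proof of Theorem 3.1.**

*Part (i).* Fix $\varepsilon,\delta>0$. Let $Y_i'$ be $Y_i$ truncated at $\pm M$, and put $\xi_i=Y_i'-\mathbb E(Y_i'\mid\mathcal G_{i-1})$. Choose $M$ and a bounded Lipschitz function $m'$ such that

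$$
2\,\mathbb E|Y_0-Y_0'|+\mu(|m-m'|)\le\delta .
$$

By (H1), $\rho_i=|Y_i-m'(X_i)-\xi_i|$ has mean at most $\delta$. When $N>0$,

$$
|\hat m-m(X_\tau)|\le\frac{|\sum K_i\xi_i|}N+\frac{\sum K_i\rho_i}N+\frac{\sum K_i|m'(X_i)-m'(X_\tau)|}N+|m'-m|(X_\tau).
$$

The last term exceeds $\varepsilon$ with probability at most $\delta/\varepsilon$. The third is $O_{\mathbb P}(h)$ by (5.3). The second exceeds $\varepsilon$ with probability at most $C\delta/\varepsilon+o(1)$, by Lemma 5.1 with $Z_A=\sum_{-n\le i<n}g_A(X_i)\rho_i$.

For the first term, split each cell into $q^d$ congruent cubes $b$ with centers $x_b$. Replace $X_\tau$ in the numerator by the center of its cube. By (H3) and (5.3), this changes the term by $O_{\mathbb P}(M\omega(1/q))$. Now take

$$
Z_A=\sum_{b\subset A}\ \max_{t\le n}\Big(\sum_{-n\le i<t}K_h(x_b,X_i)\xi_i\Big)^2 .
$$

Doob's inequality and (5.1) give $\mathbb E\sum_AZ_A\le Cq^dM^2n$. By Lemma 5.1, the modified term is $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(1)$ for fixed $q$ and $M$.

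Let $n\to\infty$, then $q\to\infty$, then $\delta\to0$, and finally enlarge $J$. Every choice depended only on the kernel and the law of $(X_0,Y_0)$.

*Part (ii).* For these kernels, Lemma 5.1 and the first bound in (5.1) hold for a grid of cells covering $\mathbb R^d$. The linear map $f\mapsto\sum K_if(Y_i)/\max(N,1)$ is therefore of weak type $(1,1)$, uniformly in $n$ and $h$. It is also a contraction on $L^\infty$. By Marcinkiewicz interpolation it is uniformly bounded on $L^p$. Applying it to $f(y)=y\mathbf 1\{|y|>M\}$ shows that $|\hat m|^p$ is uniformly integrable. Now use (i).

*Part (iii).* Index the data so that the forecast at $X_t$ uses the observations $0,\dots,t-1$. Take $n=2^l$, $h=h_{2n}$ and $I=[n,2n)$. Repeat the proof of (i) conditionally on the data, with the sums in $Z_A$ taken over $[0,2n)$. Since $h\le h_t\le2h$ on $I$, the proof of Lemma 5.1 and the bound by $Cg_A$ remain valid.

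Replace the centers $x_b$ by a finite net of pairs $(x,h')\in A\times[h,2h]$ that approximates the kernels within $\eta g_A$. Its size does not depend on $n$. By Markov's inequality and the Borel–Cantelli lemma, the corresponding squared maxima eventually sum to at most $nl^2$. Their contribution vanishes because $nh^d$ grows like a power of $n$.

Let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's theorem, the upper limit of the proportion of $t\in I$ with error above $4\varepsilon$ is a.s. at most

$$
\mathbb P(X_0\notin J\mid\mathcal I)+C\varepsilon^{-1}\big\{\mathbb E(\rho_0+|m-m'|(X_0)\mid\mathcal I)+M\eta\big\}.
$$

The mean of this bound can be made arbitrarily small. So the upper limit is zero a.s. □

We turn to normality, and first define an index that identifies the exceptional scales. Fix $J$ and positive integers $q$ and $L$. Split each cell into $q^d$ cubes $b$ with centers $x_b$, as above. For $b\subset A$, write $w_b=w_A$, $g_b=g_A$ and $K_b=K_h(x_b,\cdot)$. Then $\sum_bw_b\le Cq^d$. With $\Psi(u)=1/(1+u)$, put

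$$
G(l)=\sum_b\ \sum_{f\in\{\mathbf 1_b,\,K_b,\,K_b^2\}}w_b\,\mathbb E\,\Psi\Big(\frac1{2^lw_b}\sum_{0\le i<2^l}f(X_i)\Big).
$$

We have $0\le G\le3\sum_bw_b$. By convexity and stationarity, $G$ is nonincreasing. The numbers

$$
\varphi(l,h)=\frac{G(l-L)-G(l+L)}{6L\sum_bw_b}
$$

are therefore nonnegative, and their sum over $l$ is at most $1$. Set $\varphi=0$ if $l<L$, or if $h$ is too large for (H3) and the cells of $J$ to be available.

Let $J$ range over a fixed sequence of cubes increasing to $D$. Enumerate the triples $(J,q,L)$, and let $\varphi_j$ correspond to the $j$th triple. Then

$$
F(l,h):=\sum_{j\ge1}2^{-j}\varphi_j(l,h)\qquad\text{satisfies}\qquad\sum_lF(l,h)\le1 .
\tag{5.5}
$$

**Proposition 5.1** *Assume (H4). Consider a sequence of processes satisfying (H1) and (H2), all with the same law of $(X_0,Y_0)$, together with a sequence of pairs $(n,h)$. Put $l=\lfloor\log_2n\rfloor$. If $h\to0$ and $nh^d\to\infty$, then $(U,T)$ is tight. If also $F(l,h)\to0$, then $\Delta(n,h)\to0$.*

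**Proof of Proposition 5.1.** Lemmas 5.1 and 5.2, with $\xi_i=Y_i-m(X_i)$, show that $T$ is tight. By (5.4),

$$
U^2\le C\sigma^2(X_\tau)\,nw_{A_\tau}/N,
\tag{5.6}
$$

so $U$ is tight by (5.2).

It suffices to prove that

$$
\mathbb E\big[\psi(U)\big(e^{i\lambda T+\lambda^2/2}-1\big)\big]\to0
\tag{5.7}
$$

for each real $\lambda$ and each Lipschitz $\psi$ with $|\psi|\le1$ and compact support in $(0,\infty)$. Indeed, in any subsequential limit $(U_*,T_*)$, the variable $T_*$ is then standard normal given $U_*$ on $\{U_*>0\}$. So $(U_*T_*,U_*)$ has the law of $(U_*\zeta,U_*)$.

Fix $J$ and a large number $M$. Call a term *negligible* if it tends to zero in probability when we pass to the limit first along the sequence, then as $L\to\infty$, and then as $q\to\infty$. Put

$$
\varepsilon_i=\frac{Y_i-m(X_i)}{\sigma(X_i)},\qquad S_t(x)=\sum_{i=t-n}^{t-1}K_h(x,X_i)\varepsilon_i .
$$

*Step 1: fixing the location.* Approximate $\sigma$ in $L^2(\mu)$ by Lipschitz functions, and evaluate these at the centers of the cells. If the approximation improves slowly enough along the sequence, (5.1) yields constants $\sigma_A$ with

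$$
\sum_A\mu\big(g_A^2(\sigma-\sigma_A)^2\big)\to0 .
$$

In particular $\sigma(X_\tau)-\sigma_{A_\tau}=o_{\mathbb P}(1)$. Apply Lemma 5.2 in each cell to $\xi_i=(\sigma(X_i)-\sigma_A)\varepsilon_i$, and also to $\xi_i=\varepsilon_i$. Together with Lemma 5.1, this gives $T=S_\tau(X_\tau)/\sqrt V+o_{\mathbb P}(1)$.

Let $b_\tau$ be the cube containing $X_\tau$, and write $\sigma_b=\sigma_A$ for $b\subset A$. Move $X_\tau$ to the center of $b_\tau$. By (H4), (5.3) and (5.4), this changes $N$, $V$ and $\kappa$ by factors $1+O_{\mathbb P}(1/q)$. By the two lemmas, it changes $S_\tau$ by $O_{\mathbb P}(q^{-1/(d+1)}\sqrt V)$. Hence, for $b=b_\tau$ and up to negligible terms,

$$
T=\frac{S_\tau(x_b)}{\sqrt{V_\tau(x_b)}},\qquad U=\frac{\sigma_b\sqrt{n\kappa(x_b)V_\tau(x_b)}}{N_\tau(x_b)} .
\tag{5.8}
$$

By stationarity, this holds for every choice of $I$.

*Step 2: a long block.* From now on $I=[0,2^{l+L})$. Divide it into $4^L$ consecutive blocks $a$ of length $2^{l-L}$. Let $t_a$ be the first time in $a$, and let $a_\tau$ be the block containing $\tau$. Write $\bar f$ for the average of $f(X_i)$ over $I$, write $f^{(a)}$ for its average over $a$, and let $\operatorname{av}_a$ denote the average over blocks. Define

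$$
\Gamma_b=\big\{\bar g_b\le Mw_b,\ \ \overline{K_b^2}\ge w_b/M\big\},\qquad\Gamma=\{X_\tau\in J\}\cap\Gamma_{b_\tau}.
$$

Lemma 5.1 with $Z_A=n\bar g_A$ gives $n\bar g_{A_\tau}=O_{\mathbb P}(N)$, uniformly in $L$. On $\{\psi(U)\ne0\}$, (5.6) gives $N=O_{\mathbb P}(nw_{A_\tau})$. Moreover $\overline{K_b^2}\ge c^2\,\overline{\mathbf 1_A}$ for $b\subset A$. Since $\overline{\mathbf 1_A}$ is the conditional probability that $A_\tau=A$, the second condition in $\Gamma$ fails with probability at most $C/M$. Thus

$$
\limsup\mathbb P\big(\psi(U)\ne0,\ X_\tau\in J,\ \Gamma^c\big)\to0\quad\text{as }M\to\infty,
\tag{5.9}
$$

uniformly in $q$ and $L$.

*Step 3: visits are evenly spread in time.* We have the identity

$$
\Psi(u)-\Psi(v)-\Psi'(v)(u-v)=\frac{(u-v)^2}{(1+u)(1+v)^2}.
$$

Let $f_b$ be one of $\mathbf 1_b$, $K_b$, $K_b^2$, and take $u=f_b^{(a)}/w_b$ and $v=\bar f_b/w_b$. The linear term averages to zero over $a$. Therefore

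$$
\sum_bw_b\,\mathbb E\operatorname{av}_a\frac{(u-v)^2}{(1+u)(1+v)^2}\le G(l-L)-G(l+L),
$$

and the right side tends to zero because $F(l,h)\to0$. On $\Gamma_b$ we have $v\le CM$. Also $\sum_bw_b\,\mathbb E(1+u)\le Cq^d$. The Cauchy–Schwarz inequality now gives

$$
\sum_b\mathbb E\Big[\mathbf 1_{\Gamma_b}\operatorname{av}_a\big|f_b^{(a)}-\bar f_b\big|\Big]\to0 .
\tag{5.10}
$$

We draw two consequences. Given the data, the pair $(a_\tau,b_\tau)$ equals $(a,b)$ with probability $4^{-L}\mathbf 1_b^{(a)}$. By (5.10) we may replace $\mathbf 1_b^{(a)}$ by $\overline{\mathbf 1_b}$, which is at most $Mw_b$ on $\Gamma_b$. So for any uniformly bounded functions $H(a,b)$ of the data,

$$
\big|\mathbb E[\mathbf 1_\Gamma H(a_\tau,b_\tau)]\big|\le M\sum_bw_b\,\mathbb E\big|\operatorname{av}_aH(a,b)\big|+o(1).
\tag{5.11}
$$

Next, a window contained in $I$ consists of whole blocks and at most two partial ones. The average of $f_b$ over it differs from $\bar f_b$ by at most

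$$
2^L\operatorname{av}_a\big|f_b^{(a)}-\bar f_b\big|+2^{1-L}\bar f_b .
$$

Take $b=b_\tau$ and divide by $w_b$. On $\Gamma$, the first term tends to zero in mean, by (5.10) and $\overline{\mathbf 1_b}\le Mw_b$. The second is at most $CM2^{-L}$. Also $\mathbb P(\tau<2n)\le2^{2-L}$. Since $\bar K_b\ge\overline{K_b^2}/C\ge w_b/(CM)$ on $\Gamma_b$, it follows that on $\Gamma$

$$
\frac{N_t(x_b)}{n\bar K_b}-1\quad\text{and}\quad\frac{V_t(x_b)}{n\overline{K_b^2}}-1\quad\text{are negligible, for }b=b_\tau,\ t\in\{\tau,t_{a_\tau}\}.
\tag{5.12}
$$

*Step 4: fixing the time.* Let $R(a,b)=\max_{t\in a}|S_t(x_b)-S_{t_a}(x_b)|^2$. Doob's inequality, applied at both ends of the window, gives $\mathbb ER(a,b)\le C2^{l-L}w_b$. Use (5.11) with $H=\min\{1,R/(nw_b)\}$. The resulting bound is $CMq^d2^{-L}+o(1)$, so $R(a_\tau,b_\tau)/(nw_{b_\tau})$ is negligible on $\Gamma$.

Combine this with (5.8) and (5.12). On $\Gamma$, for $(a,b)=(a_\tau,b_\tau)$ and up to negligible terms,

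$$
T=\frac{S_{t_a}(x_b)}{\big(n\overline{K_b^2}\big)^{1/2}},\qquad U=U_b:=\frac{\sigma_b\big(\kappa(x_b)\,\overline{K_b^2}\big)^{1/2}}{\bar K_b}.
\tag{5.13}
$$

Note that $U_b$ does not depend on $a$.

*Step 5: averaging over windows.* Choose $C'$ with $K_b^2\le C'g_b/2$. For real $u$ and $t_a-n\le j<t_a$, put

$$
\alpha_j=\frac{uK_b(X_j)}{\sqrt{nw_b}}\,\mathbf 1\Big\{\sum_{k=t_a-n}^{j}K_b(X_k)^2\le C'Mnw_b\Big\},\qquad
\Phi_{a,b}(u)=\exp\sum_j\Big(i\alpha_j\varepsilon_j+\frac{\alpha_j^2}2\Big).
$$

Each $\alpha_j$ is $\mathcal G_{j-1}$-measurable. We consider $|u|\le|\lambda|\sqrt M$. In this range $\Phi_{a,b}(u)$ and all its partial products are bounded by a constant $C_M$.

On $\Gamma_b$, the value $u_b=\lambda\big(w_b/\overline{K_b^2}\big)^{1/2}$ lies in this range. By (5.12) and (5.13), the difference $\Phi_{a_\tau,b_\tau}(u_{b_\tau})-e^{i\lambda T+\lambda^2/2}$ is negligible on $\Gamma$. Apply (5.11) to

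$$
H(a,b)=\mathbf 1_{\Gamma_b}\,\psi(U_b)\big(\Phi_{a,b}(u_b)-1\big).
$$

Up to negligible terms, the part of (5.7) that comes from $\Gamma$ is then at most

$$
M\sum_bw_b\,\mathbb E\sup_{|u|\le|\lambda|\sqrt M}\big|\operatorname{av}_a\Phi_{a,b}(u)-1\big|
\tag{5.14}
$$

in absolute value.

Fix $u$ and let $\Phi'_{a,b}=\mathbb E(\Phi_{a,b}(u)\mid\mathcal G_{t_a-n-1})$. The variables $\Phi_{a,b}(u)-\Phi'_{a,b}$ are bounded, and they are orthogonal when $|t_a-t_{a'}|\ge n$. Their average over $a$ has mean square at most $C_M2^{-L}$.

Since $w_b\ge h^d$, we have $|\alpha_j|\le\eta:=C_M(nh^d)^{-1/2}\to0$. By (H1), (H2) and Taylor's formula,

$$
\big|\mathbb E(e^{i\alpha_j\varepsilon_j+\alpha_j^2/2}\mid\mathcal G_{j-1})-1\big|\le C\alpha_j^2\,\mathbb E\big(\eta^2+\varepsilon_j^2\min(1,\eta|\varepsilon_j|)\mid\mathcal G_{j-1}\big).
$$

Telescope the product, and use the pointwise bound $\sum_bw_b\alpha_j^2\le C_Mq^d/n$, which follows from (5.1). We obtain

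$$
\sum_bw_b\,\mathbb E|\Phi'_{a,b}-1|\le C_Mq^d\,\mathbb E\big(\eta^2+\varepsilon_0^2\min(1,\eta|\varepsilon_0|)\big)\to0 .
$$

Finally, $\sum_j\alpha_j\varepsilon_j/u$ has variance at most $C'M$. So the Lipschitz constant of $u\mapsto\operatorname{av}_a\Phi_{a,b}(u)$ has mean at most $C_M$. A finite grid of values of $u$ now shows that, for fixed $q$ and $M$, (5.14) tends to zero when we pass to the limit along the sequence and then let $L\to\infty$.

Let $q\to\infty$, then let $M\to\infty$ using (5.9), and then enlarge $J$. This proves (5.7). □

**Proof of Theorem 3.2.** There is a $Q$ such that $\Delta(n,h)\le\varepsilon$ whenever

$$
h\le1/Q,\qquad nh^d\ge Q,\qquad F(\lfloor\log_2n\rfloor,h)\le1/Q,
$$

for every process with the given marginal law. Otherwise the counterexamples for $Q=1,2,\dots$ would contradict Proposition 5.1. By (5.5), for each $h$ at most $Q$ values of $l$ have $F(l,h)>1/Q$. □

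**Proof of Corollary 3.1.** Fix $\varepsilon$ and a compact interval $E\subset(0,1/d)$. Let $R_j(\gamma)$ be the sum of $1/n$ over those $n$ with $2^j\le\log n<2^{j+1}$ and $\Delta(n,n^{-\gamma})>\varepsilon$.

For each $h\le1/Q$, the sum of $1/n$ over the exceptional set in Theorem 3.2 is at most $Q$. Substituting $y=\gamma\log n=\log(1/h)$, we get for large $j$

$$
\int_ER_j(\gamma)\,d\gamma\le2^{-j}\int_0^{2^{j+1}}Q\,dy=2Q .
$$

Hence $\sum_jj^{-2}R_j(\gamma)<\infty$ almost everywhere, and Kronecker's lemma gives the bound in (i). Take countably many $\varepsilon$ and $E$. A diagonal argument then gives the set of logarithmic density one.

In (ii), the $L_n$ possible values of $n'$ lie in distinct dyadic intervals. So eventually $\mathbb E\Delta(n',h_n)\le\varepsilon+Q/L_n$. □

**Proof of Theorem 3.3.** Let $p_i$ be the density of $X_i$ given $\mathcal F_{i-1}$, with respect to $\mu$. Apply the mean ergodic theorem to the product of the shift and the identity on $D$. It shows that averages of the $p_i$ over long intervals converge in $L^1(\mathbb P\otimes\mu)$ to a shift-invariant random density $p_*$.

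Let $0\le f_b\le Cg_b$, and take an interval of length $\ell$ with $\ell h^d\to\infty$. The variables $f_b(X_i)-\mu(f_bp_i)$ are martingale differences. Summing over this interval, we get

$$
\sum_b\mathbb E\Big|\frac1\ell\sum_if_b(X_i)-\mu(f_bp_*)\Big|\le C\sum_b\Big(\frac{w_b}\ell\Big)^{1/2}+o(1)\le\frac{Cq^d}{\sqrt{\ell h^d}}+o(1).
\tag{5.15}
$$

Since $\Psi$ is Lipschitz, $G(l-L)-G(l+L)\to0$ for every triple $(J,q,L)$. So $F\to0$, and Proposition 5.1 gives $\Delta\to0$.

It remains to show that $U$ stays away from zero. Take $I=[0,n)$, and let $\tilde g_A$ be the average of $g_A(X_i)$ over $[-n,n)$. Given the data, $A_\tau=A$ with probability at most $2\tilde g_A$. By (5.15) with $q=1$,

$$
\mathbb P\big(X_\tau\in J,\ \tilde g_{A_\tau}>2Mw_{A_\tau}\big)\le4\sum_A\mathbb E(\tilde g_A-Mw_A)^+\le C\,\mathbb E\,\mu\big((p_*-M)^+\big)+o(1).
$$

This is small for large $M$. Hence $N=O_{\mathbb P}(nw_{A_\tau})$. With (5.3) and (5.4), this gives $1/U=O_{\mathbb P}(1)$. Therefore $\Delta\to0$ implies that $T$ is asymptotically standard normal. □

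**Proof of Corollary 3.2.** Theorem 3.1(i), applied to $Y_i$ and to $Y_i^2$, gives $\hat s/s\to1$ in probability. The pair $(U,T)$ is tight. Since $\Delta\to0$, in any subsequential limit $T_*$ is standard normal given $U_*$ on $\{U_*>0\}$. This proves (i).

In (ii), the conditional bias is $o_{\mathbb P}((nh^d)^{-1/2})$ by (5.3). Outside an event of vanishing probability, failure of coverage therefore requires both

$$
|T|>z_\alpha\hat s/s\qquad\text{and}\qquad U|T|\ge\tfrac\delta2\big(\kappa(X)/h^d\big)^{1/2}.
$$

By (5.4) and the tightness of $T$, the second inequality forces $U\ge\eta$ for a small $\eta>0$, apart from an event of arbitrarily small probability. The conclusion follows because $\mathbb P(|T_*|\ge z_\alpha,\ U_*\ge\eta)\le\alpha$. □

**Proof of Proposition 3.1.** Lemma 5.1 with $Z_A=2$ shows that $\mathbb P(X_\tau\in J,\ N<1)\le C/(nh^d)$. Apply the lemma three more times: with $Z_A=nh^d$, with the variables of Lemma 5.2 for $\xi_i=Y_i-m(X_i)$, and with the variables used for (5.3). Outside a further event of probability at most $C/u$, we obtain

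$$
nh^d\le uN,\qquad\Big(\sum K_i\xi_i\Big)^2\le u\bar\sigma^2N,\qquad\sum K_i|X_i-X_\tau|^\beta\le uh^\beta N .
$$

These inequalities give $|\hat m-\bar m|\le u\bar\sigma(nh^d)^{-1/2}$ and $|\bar m-m(X_\tau)|\le u\Lambda h^\beta$. □

**Proof of Theorem 4.1.** We place two known adversarial devices inside a stationary chain. One is bisection, which defeats uniform martingale laws of large numbers for thresholds (see [21]). The other is the geometric approach to an earlier point, which Blanchard [3] used against the nearest neighbor rule.

*The frame.* The chain is driven by *iid* inputs. The input at time $t$ consists of a fair sign $\varepsilon_t$ and independent auxiliary variables, separate for each level below.

We construct stationary finite-state chains $\Sigma^0,\Sigma^1,\dots$ with three properties. The state $\Sigma^j_t$ is a function of the inputs before time $t$. It determines $\Sigma^{j-1}_t$. The next state $\Sigma^j_{t+1}$ is a function of $\Sigma^j_t$ and the input at time $t$.

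We also construct numbers $\lambda_j>0$ and real functions $p_j$ of the state. Distinct states have $p_j$-values at least $3\lambda_j$ apart, and

$$
|p_j(\Sigma_t^j)-p_{j-1}(\Sigma_t^{j-1})|\le\lambda_{j-1}/2,\qquad\lambda_j\le\lambda_{j-1}/2 .
$$

Start with $\Sigma^0_t=\varepsilon_{t-1}$, $p_0(e)=2+e$ and $\lambda_0=1/2$.

The limit $X_t=\lim_jp_j(\Sigma_t^j)$ lies within $\lambda_j$ of $p_j(\Sigma^j_t)$, so it determines every $\Sigma^j_t$. Hence $(X_t)$ is a Markov chain. It is ergodic because it is a factor of an *iid* sequence. Also $Y_t=\varepsilon_t$ is independent of $\mathcal G_{t-1}$, so (H1) and (H2) hold.

*Level $j$.* Let $n$ be large. The terms $o(1)$ below refer to $n\to\infty$ with the earlier levels fixed. Put $B=\lceil n\sqrt{h_n}\rceil$ in cases (a) and (c), and $B=\lceil\sqrt{nk_n}\rceil$ in case (b). Then $B\to\infty$ and $B=o(n)$.

Let $z$ be a state of $\Sigma^{j-1}$, with probability $\pi_z>0$. Place $M_z=\lceil100\pi_zn/B\rceil$ equally spaced *sites* in $[p_{j-1}(z),\,p_{j-1}(z)+\lambda_{j-1}/4]$. In cases (a) and (c), their spacing divided by $h_n$ tends to infinity.

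The visits of $\Sigma^{j-1}$ to $z$ are grouped into successive *episodes* of $B$ or $2B$ visits, as specified below. Each episode uses one site, drawn uniformly and independently. At a visit, the position $p_j$ is that site plus an offset. The offset depends only on the list $e_1,\dots,e_i$ of signs at the earlier visits of the episode. At each time, with probability $n^{-2}$, all episodes of level $j$ are restarted.

The state $\Sigma^j_t$ consists of $\Sigma^{j-1}_t$ together with the current site and list of every $z$. Because of the restarts, it is a function of the past inputs.

We need two facts about this level.

First, with probability $1-o(1)$ the window contains no restart. By the ergodic theorem it contains $(1+o_{\mathbb P}(1))\pi_zn$ visits to the current $z$. With probability $1-o(1)$ it therefore contains all earlier visits of the current episode, and meets at most $(1+o(1))\pi_zn/B$ other episodes of $z$. The sites are independent of the timing of the episodes. So, with probability at least $0.99-o(1)$, the only observations in the window at the current site are those of the current episode. Moreover, the number of observations at that site is $O_{\mathbb P}(B)$.

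Second, whether $t$ is a visit is decided before $\varepsilon_t$ is drawn, so successive visits see independent fair signs. Complete each episode interrupted by a restart with fresh signs. This makes the episodes of $z$ *iid*, and adds a proportion $o(1)$ of fictitious visits. By the ergodic theorem, the probability that the current list has a given property is then, up to $o(1)$, the expected number of visits per episode at which it has that property, divided by the expected length of an episode.

*Cases (a) and (b).* Episodes have length $2B$. For a very small $\eta>0$, put

$$
\theta_i=\eta\sum_{k\le i}3^{-k}e_k .
$$

For $0\le i<B$, visit number $i+1$ has offset $\theta_i$. Since $\operatorname{sign}(\theta_B-\theta_i)=e_{i+1}$, those of these visits with response $+1$ lie to the left of $\theta_B$, and the others lie to its right. By the second fact, with probability $1/2-o(1)$ the current list has length at least $B$ and all its partial sums are $o(B)$.

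In (a), let $K_0$ jump at $u_0>0$, and give the last $B$ visits the offset $\theta_B+u_0h_n$. Seen from there, the first $B$ visits have weight $K_0(u_0+)+o(1)$ if their response is $+1$, and $K_0(u_0-)+o(1)$ otherwise. Other sites have weight zero. With probability at least $0.49-o(1)$, therefore,

$$
\sum K_iY_i=-\tfrac B2\big(K_0(u_0-)-K_0(u_0+)\big)+o(B),\qquad N\le2BK_0(0).
$$

This gives (a) with $c_K=(K_0(u_0-)-K_0(u_0+))/(5K_0(0))$.

In (b), give visit number $B+i$ the offset $-\eta'3^{-i}$. Here $\eta'$ is much smaller than the spacing of the sites, and $\eta$ is much smaller than $\eta'3^{-B}$. Seen from such a visit, the first $B$ visits are nearer than all the other earlier visits of the episode. The nearest among them are those with response $+1$. There are $(1/2+o(1))B>k_n$ of these. So the forecast equals $1$ with probability at least $0.49-o(1)$.

*Case (c).* All offsets are zero. Write $W_i=e_1+\dots+e_i$. An episode ends after $B$ visits if $W_B\le0$, and after $2B$ visits otherwise. Its expected length is $(3/2+o(1))B$. On the event of probability $0.99-o(1)$ in the first fact, $T=W_i/\sqrt i$ for every $h\in[1/n,h_n]$, where $i$ is the length of the current list.

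For $B\le i<2B$, the correlation of $W_B$ and $W_i$ is at least $2^{-1/2}$. The central limit theorem therefore gives $\mathbb P(W_B>0,\ W_i>0)\ge3/8-o(1)$. By the two facts,

$$
\mathbb P(T>0)\ge\frac{1/2+3/8}{3/2}-0.01-o(1)>0.57 .
\tag{5.16}
$$

Each site of $z$ has probability $\pi_z/M_z$, so $n\kappa(X)\ge cB$. Also $N=O_{\mathbb P}(B)$, $V\ge cN$ and $\mathbb P(N=0)\to0$. Hence $U$ is bounded away from zero in probability, with constants that depend on neither $j$ nor $h$.

*Conclusion.* Fix $n=n_j>n_{j-1}$ so large that all the terms $o(1)$ are below $10^{-3}/j$. There are finitely many states, and every comparison of distances used above is strict. The conclusions therefore survive a sufficiently small displacement of the positions. In (c), such a displacement changes the weights by at most $1/n$, and changes $T$ by $o(1)$.

Perturb $p_j$ slightly to make it one-to-one, and then choose $\lambda_j$ small enough. The conclusions now hold for the limiting chain at every $n_j$.

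In (c), suppose that $\Delta(n_j,h)\to0$ along some subsequence, with $h\in[1/n_j,h_{n_j}]$. Since $U$ stays away from zero, $T$ would be asymptotically standard normal. This contradicts (5.16). □

## References

[1] Andrews, D.W.K., 1984, Non-strong mixing autoregressive processes. *J. Appl. Probab.*, **21**, 930–934.

[2] Bertin, K., Fermin, L. & Padrino, M.A., 2026, Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593.

[3] Blanchard, M., 2022, Universal online learning: an optimistically universal learning rule. *Proc. 35th Conference on Learning Theory*.

[4] Bosq, D., 1998, *Nonparametric Statistics for Stochastic Processes*. Springer, New York.

[5] Chaubey, Y.P., Laïb, N. & Sen, A., 2009, Generalized kernel smoothing for non-negative stationary ergodic processes. Preprint, September 4, 2009.

[6] Delattre, S. & Gaïffas, S., 2011, Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.*, **121**, 2899–2924.

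[7] Devroye, L. & Wagner, T.J., 1980, Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, **8**, 231–239.

[8] Györfi, L. & Lugosi, G., 1992, Kernel density estimation from ergodic sample is not universally consistent. *Comput. Statist. Data Anal.*, **14**, 437–442.

[9] Györfi, L. & Lugosi, G., 2002, Strategies for sequential prediction of stationary time series. In: *Modeling Uncertainty*, Kluwer, 225–248.

[10] Györfi, L., Morvai, G. & Yakowitz, S., 1998, Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory*, **44**, 886–892.

[11] Han, Y., Jana, S. & Wu, Y., 2023, Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inform. Theory*, **69**, 3920–3959.

[12] Hanneke, S., 2021, Learning whenever learning is possible: universal learning under general stochastic processes. *J. Mach. Learn. Res.*, **22**, paper 130.

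[13] Jones, R.L., Kaufman, R., Rosenblatt, J.M. & Wierdl, M., 1998, Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems*, **18**, 889–935.

[14] Kulkarni, S.R. & Posner, S.E., 1995, Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory*, **41**, 1028–1039.

[15] Kulkarni, S.R., Posner, S.E. & Sandilya, S., 2002, Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Trans. Inform. Theory*, **48**, 2785–2788.

[16] Laïb, N. & Louani, D., 2010, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. *J. Multivariate Anal.*, **101**, 2266–2281.

[17] Morvai, G., Yakowitz, S. & Györfi, L., 1996, Nonparametric inference for ergodic, stationary time series. *Ann. Statist.*, **24**, 370–379.

[18] Nobel, A.B., 1999, Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, **27**, 262–273.

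[19] Pisier, G., 1975, Martingales with values in uniformly convex spaces. *Israel J. Math.*, **20**, 326–350.

[20] Rakhlin, A. & Sridharan, K., 2014, Online non-parametric regression. *Proc. 27th Conference on Learning Theory*.

[21] Rakhlin, A., Sridharan, K. & Tewari, A., 2015, Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, **161**, 111–153.

[22] Spiegelman, C. & Sacks, J., 1980, Consistent window estimation in nonparametric regression. *Ann. Statist.*, **8**, 240–246.

[23] Stone, C.J., 1977, Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–645.

[24] Stone, C.J., 1982, Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

[25] Zhao, Z. & Wu, W.B., 2008, Confidence bands in nonparametric time series regression. *Ann. Statist.*, **36**, 1854–1878.
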